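# A one-recursion proof of the equivalence theorem for WIS-LSTD($\lambda$)

Claude

*Autonomous unpublished manuscript*

## Abstract

WIS-LSTD($\lambda$), due to Mahmood, van Hasselt and Sutton (2014), combines weighted importance sampling with linear off-policy learning. It is defined by sums over all pairs of past time steps, and the main theorem about it states that five online updates reproduce these sums exactly. The original proof derives each update separately, after calculating how the contribution of every past step changes when new data arrive. In this paper, we give a proof that avoids these calculations. First, we collect the errors that end at the same time into one affine function of the bootstrap value, which obeys a one-line recursion. Second, we read the algorithm off this function: its slope gives the eligibility trace, and two of its values give the other four updates. The proof is self-contained and covers arbitrary features, importance-sampling ratios, and time-varying discounting and bootstrapping.

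## 1 Forward views and online updates

A *forward view* specifies a learning method by comparing each prediction with the outcomes that follow it (Sutton & Barto 1998). It makes the purpose of the method clear, but evaluating it directly means revisiting the whole history after every observation. An *equivalence theorem* removes this cost by showing that online updates of a fixed number of variables give the same answer.

Equivalence is more delicate in off-policy learning. Each multi-step error carries a product of importance-sampling ratios, so a new action can change the weight of rewards that have already been counted. Sutton, Mahmood, Precup and van Hasselt (2014) introduced *provisional* parameters to record what is still open to such revision. Mahmood, van Hasselt and Sutton (2014) used this device to build WIS-LSTD($\lambda$), a least-squares method that has weighted importance sampling (WIS) as a special case. Their Theorem 8, the culminating result of their paper, is the equivalence theorem for this method.

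Although the algorithm is short, its published derivation is not. It finds two recursions for the contribution of a single starting time, sums each over all starting times, and then finds a recursion for each of three auxiliary sums that appear. We show that a recursion for just one sum is enough.

## 2 The two forms of WIS-LSTD($\lambda$)

In this section, we define the two methods to be compared. These definitions are all that we take from Mahmood et al. (2014).

At each time $t\ge 0$, an agent in state $S_t$ sees features $\boldsymbol\phi_t\in\mathbb R^m$, acts, and receives a reward $R_{t+1}$. The ratio of the action's probability under the target policy to its probability under the behavior policy is $\rho_t$. The discounting and bootstrapping parameters at $S_t$ are $\gamma_t$ and $\lambda_t$. The equivalence is algebraic, so all these scalars may be arbitrary real numbers. Let

$$
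G_k^t\doteq R_{k+1}+\dots+R_t,\qquad C_k^t\doteq\prod_{j=k+1}^{t}\gamma_j\lambda_j\rho_j .
$$

Empty sums are zero and empty products are one.

The *forward form*, which is equation (7) of Mahmood et al., outputs $\boldsymbol\theta_t\doteq\mathbf A_t^{-1}\boldsymbol b_t$, where

$$
\boldsymbol b_t\doteq\sum_{k=0}^{t-1}\rho_k\boldsymbol\phi_k\left[\sum_{i=k+1}^{t-1}C_k^{i-1}(1-\gamma_i\lambda_i)G_k^i+C_k^{t-1}G_k^t\right],\tag{1}
$$

$$
\mathbf A_t\doteq\sum_{k=0}^{t-1}\rho_k\boldsymbol\phi_k\left[\sum_{i=k+1}^{t-1}C_k^{i-1}\big((1-\gamma_i\lambda_i)\boldsymbol\phi_k-\gamma_i(1-\lambda_i)\boldsymbol\phi_i\big)+C_k^{t-1}(\boldsymbol\phi_k-\gamma_t\boldsymbol\phi_t)\right]^\top.\tag{2}
$$

The *online form*, which is their equations (8–13), starts with $\boldsymbol e_{-1},\boldsymbol u_0,\mathbf V_0,\boldsymbol b'_0,\mathbf A'_0$ all zero. It outputs $\boldsymbol\theta'_t\doteq(\mathbf A'_t)^{-1}\boldsymbol b'_t$, where

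$$
\boldsymbol e_t\doteq\rho_t(\boldsymbol\phi_t+\gamma_t\lambda_t\boldsymbol e_{t-1}),\tag{3}
$$

$$
\begin{aligned}
\boldsymbol u_{t+1}&\doteq\gamma_{t+1}\lambda_{t+1}\big(\rho_t\boldsymbol u_t+R_{t+1}\boldsymbol e_t\big),\\
\mathbf V_{t+1}&\doteq\gamma_{t+1}\lambda_{t+1}\big(\rho_t\mathbf V_t+\boldsymbol e_t(\boldsymbol\phi_t-\boldsymbol\phi_{t+1})^\top\big),
\end{aligned}\tag{4}
$$

$$
\begin{aligned}
\boldsymbol b'_{t+1}&\doteq\boldsymbol b'_t+R_{t+1}\boldsymbol e_t+(\rho_t-1)\boldsymbol u_t,\\
\mathbf A'_{t+1}&\doteq\mathbf A'_t+\boldsymbol e_t(\boldsymbol\phi_t-\gamma_{t+1}\boldsymbol\phi_{t+1})^\top+(\rho_t-1)\mathbf V_t .
\end{aligned}\tag{5}
$$

Here $\boldsymbol e_t$ is the eligibility trace, and $\boldsymbol u_t$ and $\mathbf V_t$ are the provisional parameters. We will show that $\boldsymbol b'_t=\boldsymbol b_t$ and $\mathbf A'_t=\mathbf A_t$.

## 3 A new proof of the equivalence

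The idea is to leave the bootstrap value as a free variable, so that a new reward can be absorbed by shifting that variable. Fix any $\boldsymbol\theta\in\mathbb R^m$ and write $v_t\doteq\boldsymbol\theta^\top\boldsymbol\phi_t$. For $x\in\mathbb R$, define

$$
\boldsymbol h_t(x)\doteq\sum_{k=0}^{t-1}\rho_kC_k^{t-1}\big(G_k^t+x-v_k\big)\boldsymbol\phi_k,\qquad\quad \boldsymbol p_t\doteq\gamma_t\lambda_t\boldsymbol h_t(v_t).\tag{6}
$$

Thus $\boldsymbol h_t(x)$ is the total weighted error of the returns that end at time $t$ and are completed with the value $x$. It is affine in $x$, and both $\boldsymbol h_0$ and $\boldsymbol p_0$ are zero. Separating the term $k=t$ from $\boldsymbol h_{t+1}$ gives

$$
\boldsymbol h_{t+1}(x)=\rho_t\Big((R_{t+1}+x-v_t)\boldsymbol\phi_t+\gamma_t\lambda_t\boldsymbol h_t(R_{t+1}+x)\Big).\tag{7}
$$

By (7), the slopes of these functions obey (3), starting from zero, so $\boldsymbol h_{t+1}$ has slope $\boldsymbol e_t$. Also by (7), its value at $x=v_t-R_{t+1}$ is $\rho_t\boldsymbol p_t$. A slope and one value determine an affine function, so

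$$
\boldsymbol h_{t+1}(x)=\rho_t\boldsymbol p_t+(R_{t+1}+x-v_t)\boldsymbol e_t.\tag{8}
$$

The theorem follows by evaluating (8) at two points.

**Theorem 1** (Theorem 8 of Mahmood et al. 2014). *At every time $t$, we have $\boldsymbol b'_t=\boldsymbol b_t$ and $\mathbf A'_t=\mathbf A_t$. Hence the outputs of the two forms are defined at the same times, and $\boldsymbol\theta'_t=\boldsymbol\theta_t$ at all such times.*

*Proof.* Take $x=v_{t+1}$ in (8) and multiply by $\gamma_{t+1}\lambda_{t+1}$. The resulting recursion for $\boldsymbol p_t$ is the one that (4) gives for $\boldsymbol u_t-\mathbf V_t\boldsymbol\theta$. Both sequences start at zero, so $\boldsymbol p_t=\boldsymbol u_t-\mathbf V_t\boldsymbol\theta$.

Now take $x=\gamma_{t+1}v_{t+1}$ in (8). This shows that update (5) changes $\boldsymbol b'_t-\mathbf A'_t\boldsymbol\theta$ by

$$
(R_{t+1}+\gamma_{t+1}v_{t+1}-v_t)\boldsymbol e_t+(\rho_t-1)\boldsymbol p_t=\boldsymbol h_{t+1}(\gamma_{t+1}v_{t+1})-\boldsymbol p_t .
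$$

Adding up these changes,

$$
\boldsymbol b'_t-\mathbf A'_t\boldsymbol\theta=\sum_{i=1}^{t-1}\Big[\boldsymbol h_i(\gamma_iv_i)-\gamma_i\lambda_i\boldsymbol h_i(v_i)\Big]+\boldsymbol h_t(\gamma_tv_t).\tag{9}
$$

By (6), the coefficient of $\rho_kC_k^{i-1}\boldsymbol\phi_k$ on the right is $(1-\gamma_i\lambda_i)(G_k^i-v_k)+\gamma_i(1-\lambda_i)v_i$ for $k<i<t$, and $G_k^t+\gamma_tv_t-v_k$ for $k<i=t$. These are its coefficients in $\boldsymbol b_t-\mathbf A_t\boldsymbol\theta$, by (1) and (2). So $\boldsymbol b'_t-\mathbf A'_t\boldsymbol\theta=\boldsymbol b_t-\mathbf A_t\boldsymbol\theta$ for every $\boldsymbol\theta$, which gives both equalities. $\square$

The regularized algorithm is covered too, because starting from $\mathbf A'_0=\epsilon\mathbf I$ only adds $\epsilon\mathbf I$ to every $\mathbf A'_t$. The proof also explains the factor $\rho_t-1$ in (5). Each step withdraws the provisional amount $\boldsymbol p_t$ and adds the errors ending at the new time, and by (8) those errors contain $\rho_t\boldsymbol p_t$.

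Mahmood et al. (2014) group the errors by their *starting* time. The contribution of one starting time is itself a sum, whose last term has a different form from the others. Advancing the horizon therefore requires adding and subtracting terms to recover the old sum, which is the work of their Appendix A.8. The remainders then create the three auxiliary sums. Part of this labor is duplicated between vectors and matrices, and the duplication can be removed routinely by working with $\boldsymbol b_t-\mathbf A_t\boldsymbol\theta$. What remains is essentially the derivation of PTD($\lambda$) by Sutton et al. (2014), as we recall it, and $\boldsymbol p_t$ corresponds to their provisional weight vector with $\boldsymbol\theta$ held fixed. This is the shortest earlier route that we know.

That route still needs three separate recursions, one for the horizon, one for the trace and one for the provisional vector, and it must sum the first over starting times. Our proof needs only (7), together with the comparison of coefficients after (9). The horizon recursion, which is the longest step of the earlier argument, does not occur at all. The trace and provisional recursions come from the slope and a value of (7), with no further manipulation of sums.

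Two of our ingredients have precedents. Exchanging the order of summation over starting and ending times is the classical way to relate forward and backward views (Sutton & Barto 1998). The trace as the coefficient of a target appears in the work of van Hasselt and Sutton (2015, Sections 3 and 4), who write least-mean-square weights as an affine function of the target and use this to replace one interim target by the next. What we add is that the single affine function (6) also yields the provisional parameters and the off-policy correction. Other equivalence techniques, aimed at methods with step sizes, are given by van Hasselt, Mahmood and Sutton (2014) and Mahmood and Sutton (2015). Incremental WIS methods are also treated in the thesis of Mahmood (2017), whose derivations we have not compared with ours.

## 4 Consequences for least squares and weighted importance sampling

Identity (9) also gives the two properties for which the algorithm is named. In Theorem 2, we recover the least-squares problem from which Mahmood et al. derived their forward form. In Theorem 3, we recover their Theorem 7, which reduces the algorithm to their supervised WIS-LS estimator, along with its specialization to WIS.

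Their loss, summed over starting times and with bootstrapping parameter vector $\boldsymbol w$, is

$$
L_t(\boldsymbol\theta,\boldsymbol w)\doteq\sum_{0\le k<i\le t}\rho_kC_k^{i-1}\Big[(1-\gamma_i)\big(G_k^i-\boldsymbol\theta^\top\boldsymbol\phi_k\big)^2+\gamma_i(1-\lambda_{i,t})\big(G_k^i+\boldsymbol w^\top\boldsymbol\phi_i-\boldsymbol\theta^\top\boldsymbol\phi_k\big)^2\Big],
$$

where $\lambda_{i,t}\doteq\lambda_i$ for $i<t$ and $\lambda_{t,t}\doteq0$.

**Theorem 2.** *If $\rho_i\ge0$ and $\gamma_i,\lambda_i\in[0,1]$ for all $i$, then $\boldsymbol\theta$ minimizes $L_t(\cdot,\boldsymbol\theta)$ if and only if $\mathbf A'_t\boldsymbol\theta=\boldsymbol b'_t$.*

**Theorem 3.** *Suppose that $\gamma_i=\lambda_i=1$ for $0<i<t$, that $\gamma_t=0$, and that $\mathbf A'_t$ is invertible. Then, with $\rho_k^t\doteq\rho_k\cdots\rho_{t-1}$,*

$$
\boldsymbol\theta_t=\boldsymbol\theta'_t=\left(\sum_{k=0}^{t-1}\rho_k^t\boldsymbol\phi_k\boldsymbol\phi_k^\top\right)^{-1}\sum_{k=0}^{t-1}\rho_k^tG_k^t\boldsymbol\phi_k .
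$$

*If also $\boldsymbol\phi_k=\boldsymbol\phi(S_k)$, where $S_0,\dots,S_{t-1}$ lie in a set of states with orthonormal feature vectors, then for every state $s$ in that set,*

$$
\boldsymbol\theta_t^\top\boldsymbol\phi(s)=\frac{\sum_{k<t:\,S_k=s}\rho_k^tG_k^t}{\sum_{k<t:\,S_k=s}\rho_k^t}.
$$

The Appendix contains both proofs. Neither result is used in the proof of Theorem 1.

## 5 Conclusion

The five updates of WIS-LSTD($\lambda$) were originally derived one at a time, but they have a common source. First, we have shown that the errors ending at a given time form an affine function of the bootstrap value, and that this function obeys a one-line recursion. Second, we have proved the full equivalence theorem from its slope and two of its values. Finally, we have used the same function to recover the least-squares and WIS interpretations of the algorithm. We have not addressed the question of Mahmood et al. (2014) whether $\boldsymbol\theta_t$ itself can be maintained in $O(m^2)$ operations per step.

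## References

Mahmood, A. R. (2017). *Incremental Off-policy Reinforcement Learning Algorithms*. PhD thesis, University of Alberta.

Mahmood, A. R., Sutton, R. S. (2015). Off-policy learning based on weighted importance sampling with linear computational complexity. In *Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence*.

Mahmood, A. R., van Hasselt, H., Sutton, R. S. (2014). Weighted importance sampling for off-policy learning with linear function approximation. In *Advances in Neural Information Processing Systems 27*, pp. 3014–3022.

Sutton, R. S., Barto, A. G. (1998). *Reinforcement Learning: An Introduction*. MIT Press.

Sutton, R. S., Mahmood, A. R., Precup, D., van Hasselt, H. (2014). A new Q($\lambda$) with interim forward view and Monte Carlo equivalence. In *Proceedings of the 31st International Conference on Machine Learning*, PMLR 32(2):568–576.

van Hasselt, H., Mahmood, A. R., Sutton, R. S. (2014). Off-policy TD($\lambda$) with a true online equivalence. In *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence*.

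van Hasselt, H., Sutton, R. S. (2015). Learning to predict independent of span. arXiv:1508.04582.

## Appendix

### A.1 Proof of Theorem 2

*Proof.* All the weights in $L_t$ are nonnegative, so $L_t$ is a convex quadratic in its first argument and is minimized exactly where its gradient in that argument vanishes. By (6), $-\tfrac12$ times this gradient at $(\boldsymbol\theta,\boldsymbol\theta)$ is

$$
\sum_{i=1}^{t}\Big[(1-\gamma_i)\boldsymbol h_i(0)+\gamma_i(1-\lambda_{i,t})\boldsymbol h_i(v_i)\Big].
$$

Because $\boldsymbol h_i$ is affine, $(1-\gamma_i)\boldsymbol h_i(0)+\gamma_i\boldsymbol h_i(v_i)=\boldsymbol h_i(\gamma_iv_i)$. The sum is therefore the right side of (9), which equals $\boldsymbol b'_t-\mathbf A'_t\boldsymbol\theta$. $\square$

### A.2 Proof of Theorem 3

*Proof.* Under the hypotheses, every bracket in (9) is zero and $\rho_kC_k^{t-1}=\rho_k^t$. Hence, for all $\boldsymbol\theta$,

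$$
\boldsymbol b'_t-\mathbf A'_t\boldsymbol\theta=\boldsymbol h_t(0)=\sum_{k=0}^{t-1}\rho_k^t\big(G_k^t-\boldsymbol\theta^\top\boldsymbol\phi_k\big)\boldsymbol\phi_k .
$$

Together with Theorem 1, this proves the first claim. For the second, set $\boldsymbol\theta=\boldsymbol\theta_t$ and take the inner product with $\boldsymbol\phi(s)$. Orthonormality leaves

$$
0=\sum_{k<t:\,S_k=s}\rho_k^t\big(G_k^t-\boldsymbol\theta_t^\top\boldsymbol\phi(s)\big).
$$

The total weight $\sum_{k<t:\,S_k=s}\rho_k^t$ is nonzero, because it is the eigenvalue of the invertible matrix $\mathbf A'_t$ for the eigenvector $\boldsymbol\phi(s)$. Dividing by it gives the second claim. $\square$
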